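# The Cost of Using the Canonical Distortion Measure for k-NN Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Canonical Distortion Measure (CDM) of an environment of classifiers is the best distance measure for 1-nearest-neighbour classification. We determine how far it can fall short for $k$ nearest neighbours ($k$-NN), with i.i.d. inputs and noise-free binary labels. Fix an odd $k\ge3$ and $\gamma>0$. If $k$-NN with some distance measure has error at most $\varepsilon$ from $n$ examples, then 1-NN with the CDM has error $O_{k,\gamma}(\varepsilon)$ from $n^{(k+1)/2+\gamma}\varepsilon^{-1}\log_2(4/\varepsilon)$ examples. In the worst case the exponent $(k+1)/2$ cannot be lowered. This holds for the CDM with any number of neighbours, and for every measure chosen without knowledge of the input distribution and used with a bounded number of neighbours. When $k$ may grow, the worst-case gap is exponential, even in an environment with a common feature set.

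## 1 INTRODUCTION

Let $P$ be a distribution on an input space $X$, and let $Q$ be a distribution on a class $\mathcal F$ of functions $X\to\{0,1\}$. The pair $(\mathcal F,Q)$ is called the *environment*. Its *Canonical Distortion Measure* is the pseudometric

$$\rho(x,x'):=Q\{f: f(x)\ne f(x')\}. \tag{1}$$

Baxter [1] introduced the CDM for vector quantization. Baxter and Bartlett [2] showed that it minimizes the error of 1-NN classification, averaged over the environment, on every set of training inputs. So one measure, computed from the environment alone, is optimal for all input distributions and all sample sizes. In their character recognition experiment, voting among more neighbours did not help, and they suggested that the CDM might not be optimal for $k>1$.

This paper measures how far their optimality result extends to $k$-NN. Suppose that $k$-NN reaches error $\varepsilon$ from $n$ examples with some distance measure, possibly designed for $P$. We ask how many examples the CDM needs to reach error $O(\varepsilon)$.

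The closest earlier results we know concern the representation of a single Boolean function by hand-picked prototypes, a model due to Hajnal, Liu and Turán [8]. DiCicco, Podolskii and Reichman [7] showed that $k$-NN with $n$ prototypes can be simulated, after a substitution of variables, by 1-NN with $\binom nk$ prototypes. They also separated the two rules exponentially when $k$ is unrestricted. Work on optimal distances for a single classification problem, such as that of Short and Fukunaga [10], addresses a different question. We know of no earlier worst-case comparison between the CDM and the best distance for $k$-NN.

In Section 2 we adapt the counting argument of [7] to our setting, where it gives the exponent $k$. Section 3 lowers the exponent to $(k+1)/2+\gamma$, for fixed odd $k\ge3$ and any $\gamma>0$. The main step is a packing bound, proved by an entropy argument for a random walk. Section 4 constructs environments in which the exponent $(k+1)/2$ is necessary. There the CDM may use any number of neighbours, and no other measure chosen independently of $P$ does better with a bounded number of neighbours.

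Section 5 lets $k$ grow, in an environment with $D$ features. For every distance measure there is an input distribution on which it needs $2^{\Omega(D)}$ examples to get below a fixed constant error, however many neighbours it uses. A metric adapted to that distribution needs $O(D)$ examples.

## 2 k-NN CLASSIFICATION AND THE CDM

A *distance measure* is any function $d\colon X\times X\to\mathbb R$. It need not be symmetric. We assume that $d$ and the map $(f,x)\mapsto f(x)$ are measurable.

Draw $f$ from $Q$, and draw a test point $x$ and training points $x_1,\dots,x_n$ from $P$, all independently. Sort the training points by $d(x,x_i)$, breaking ties in favour of the smaller index and counting repeated points separately. For odd $k\le n$, the $k$-NN rule predicts the majority of the labels $f(x_i)$ of the first $k$ points. Write $\mathrm{er}_{k,n}(d)$ for the probability that this prediction differs from $f(x)$. Throughout,

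$$j:=(k+1)/2,$$

and $\log$ is the natural logarithm.

**Lemma 1.** *Partition $X$ into $M$ measurable cells. The probability that the cell of the test point contains fewer than $l$ of $N$ training points is at most $lM/(N+1)$.*

*Proof.* Among the $N+1$ points, at most $lM$ lie in cells that contain at most $l$ of them. The points are exchangeable. $\square$

**Lemma 2.** *For every distance measure $d$, all odd $k\le n$ and all $N\ge1$,*

$$\mathrm{er}_{1,N}(\rho)\le 2\,\mathrm{er}_{k,n}(d)+\binom nk\frac1{N+1}.$$

*Proof.* Fix $x_1,\dots,x_n$ on which the error of $k$-NN with $d$ is at most its average. Let $p(x)$ be the resulting error probability at $x$. Partition $X$ into at most $\binom nk$ cells according to the indices of the $k$ nearest points. For every $f$, two points $x,x'$ in the same cell receive the same prediction. Hence $\rho(x,x')\le p(x)+p(x')$.

Now draw a test point and $N$ new training points. Condition on the cell of the test point and on that cell containing a training point. The test point and the first such training point are then both distributed as $P$ conditioned on the cell. So this case contributes at most $2\mathbf E\,p(x)$ to the error of 1-NN with $\rho$. Lemma 1 bounds the probability of the other case. $\square$

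**Remark.** The proof describes each input by $k$ neighbours. A description by $j$ neighbours looks insufficient, since they determine the vote only when they are unanimous. The next section shows that the remaining cases can be settled with very little extra information.

## 3 THE UPPER BOUND

### 3.1 NEIGHBOURHOODS OF SMALL MASS

Given a point $x$ and a distribution $\nu_x$ on $X$, define

$$\eta_x(f):=\nu_x\{h: f(h)\ne f(x)\}.$$

We write $\nu_x\le nP$ if $\nu_x(E)\le nP(E)$ for all measurable $E$. The following lemma is the only place in this section where the $k$-NN rule for $d$ is examined. It uses the usual device of breaking ties with auxiliary uniform variables (see [4]).

**Lemma 3.** *Let $k\ge3$ be odd and $n\ge k$. Let $r(x)$ be the error probability of $k$-NN with $d$ and $n$ examples, given the test point $x$. For every $x$ there is a distribution $\nu_x\le nP$ with*

$$\int\eta_x(f)^j\,dQ(f)\le 3^j r(x).$$

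*Proof.* Attach an independent uniform $u_i\in[0,1]$ to each $x_i$, and break ties by $u_i$. As the sample is i.i.d., this does not change $r(x)$. The lexicographic order on $(d(x,x_i),u_i)$ has no atoms, so it has an initial segment $\Gamma\subset X\times[0,1]$ of probability exactly $j/n$. Let $\nu_x$ be the law of $x_i$ given $(x_i,u_i)\in\Gamma$. Then $\nu_x\le nP$.

The probability that exactly $j$ training pairs fall in $\Gamma$ is

$$\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\ge\Big(1+\frac j{n-j}\Big)^{-(n-j)}\ge 3^{-j}.$$

On this event they are the $j$ nearest neighbours, and they are i.i.d. from $\nu_x$. Given $f$, they all disagree with $f(x)$ with probability $\eta_x(f)^j$. In that case the vote is wrong. $\square$

### 3.2 A PACKING BOUND

We use the chain rule, the data processing inequality and Fano's inequality for the mutual information $I$; see [6]. The telescoping argument in Step 1 below is a form of the entropy method for random walks of Avez and of Kaimanovich and Vershik [9], in the quantitative style of Benjamini, Duminil-Copin, Kozma and Yadin [3].

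**Theorem 4.** *For every integer $j\ge2$ and every $\gamma>0$ there is a constant $A=A(j,\gamma)$ with the following property. Let $n\ge1$ and $\theta>0$, and let $S\subseteq X$ be finite. Suppose that each $x\in S$ has a distribution $\nu_x\le nP$ with $\int\eta_x^j\,dQ\le\theta$, and that $\rho(x,x')>A\theta$ for all distinct $x,x'\in S$. Then*

$$|S|\le 4n^{j+\gamma}.$$

*Proof.* Let $\xi$ be uniform on $S$. Given $\xi$, let $\mathbf h=(h_1,\dots,h_j)$ be i.i.d. from $\nu_\xi$. The mutual information is at most the average relative entropy from any fixed reference law, and $\nu_\xi^j\le n^jP^j$. Hence

$$I(\xi;\mathbf h)\le j\log n. \tag{2}$$

A *view* is a random variable $V$, jointly distributed with $\xi$, that consists of $\mathbf h$ and finitely many further points of $S$. Its *spread* is

$$\Delta(V):=\mathbf E\,\rho(\xi,\xi'),$$

where $\xi'$ is a conditionally independent copy of $\xi$ given $V$. We shall enlarge the view $\mathbf h$ repeatedly until its spread is $O(\theta)$, while adding little information.

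**Step 1: a nearby point that carries little new information.** Let $V$ be a view and $t\ge1$ an integer. We claim that there is a random point $Y\in S$, conditionally independent of $V$ given $\xi$, such that

$$\mathbf E\,\rho(\xi,Y)\le t\Delta(V),\qquad I(\xi;V,Y)\le\Big(1+\frac1t\Big)I(\xi;V). \tag{3}$$

Construct a Markov chain $\xi_0,V_1,\xi_1,V_2,\xi_2,\dots$ as follows. Take $\xi_0$ uniform on $S$. Draw $V_s$ from the law of $V$ given $\xi=\xi_{s-1}$, and draw $\xi_s$ from the law of $\xi$ given $V=V_s$. Both $(\xi_{s-1},V_s)$ and $(\xi_s,V_s)$ have the law of $(\xi,V)$. The chain $(\xi_s)$ is stationary, and $\mathbf E\,\rho(\xi_{s-1},\xi_s)=\Delta(V)$.

Put $a_s:=I(\xi_0;\xi_s)$. For $s\ge1$,

$$\begin{aligned}
I(\xi_1;\xi_{s+1}\mid V_1)&=I(\xi_1,V_1;\xi_{s+1})-I(V_1;\xi_{s+1})\\
&=a_s-I(V_1;\xi_{s+1})\\
&\le a_s-a_{s+1}.
\end{aligned}$$

The second line uses the Markov property and stationarity. The third uses data processing along $\xi_0\to V_1\to\xi_{s+1}$. The sum over $s=1,\dots,t$ is at most $a_1\le I(\xi;V)$. So some $s\le t$ satisfies

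$$I(\xi_1;\xi_{s+1}\mid V_1)\le I(\xi;V)/t.$$

Give $(\xi,V,Y)$ the law of $(\xi_1,V_1,\xi_{s+1})$. Conditional independence follows from the Markov property. The two inequalities in (3) follow from the triangle inequality and the chain rule.

**Step 2: using that point to settle split votes.** Let $V':=(V,Y)$, and draw $f$ from $Q$ independently of everything else. We guess $f(\xi)$ from $V'$ and $f$. If $f(h_1),\dots,f(h_j)$ are all equal, guess their common value. Otherwise guess $f(Y)$.

The guess can be wrong in two ways. Either all the $h_i$ disagree with $\xi$, or both $Y$ and some $h_i$ disagree with $\xi$. Given $\xi$ and $f$, the variables $\mathbf h$ and $Y$ are independent. So the probability of a wrong guess is at most

$$\mathbf E\,\eta_\xi(f)^j+j\,\mathbf E\big[\eta_\xi(f)\,\mathbf 1\{f(Y)\ne f(\xi)\}\big]\le\theta+j\,\theta^{1/j}\big(\mathbf E\,\rho(\xi,Y)\big)^{1-1/j},$$

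by Hölder's inequality. The same guess has the same error probability for a conditionally independent copy of $\xi$ given $V'$. With (3), this gives

$$\Delta(V')\le2\theta+2j\,\theta^{1/j}\big(t\Delta(V)\big)^{1-1/j}. \tag{4}$$

**Step 3: iteration.** Put $K:=(j2^{j+1})^j$. If $\Delta(V)\le Kt^{j-1}\theta$, then (4) gives

$$\Delta(V')\le2\theta+2jK^{1-1/j}t^{j-1}\theta\le4jK^{1-1/j}t^{j-1}\theta=K(t/2)^{j-1}\theta. \tag{5}$$

Choose an integer $i\ge1$ such that $j\exp(2^{-i})/(1-2^{-i})\le j+\gamma$, and put $A:=K2^{ij}$. Choose an integer $\tau>i$ such that $K2^{\tau(j-1)}\theta\ge1$.

Start with $V=\mathbf h$, whose spread is at most $1$. Apply Steps 1 and 2 with $t=2^\tau,2^{\tau-1},\dots,2^{i+1}$ in turn. By (5), the final view $V$ satisfies

$$\Delta(V)\le K2^{i(j-1)}\theta=2^{-i}A\theta.$$

By (2) and (3), it also satisfies

$$I(\xi;V)\le j\log n\prod_{s>i}(1+2^{-s})\le j\exp(2^{-i})\log n.$$

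Distinct points of $S$ are more than $A\theta$ apart, so $\Pr\{\xi'\ne\xi\}\le2^{-i}$. Fano's inequality now gives

$$\log|S|\le I(\xi;V)+\log2+2^{-i}\log|S|.$$

Rearranging, $\log|S|\le(j+\gamma)\log n+\log4$. $\square$

### 3.3 SAMPLE SIZE

**Theorem 5.** *For every odd $k\ge3$ and every $\gamma>0$ there is a constant $C=C(k,\gamma)$ such that the following holds for all environments, input distributions and distance measures $d$. If $n\ge k$, $0<\varepsilon<1$ and $\mathrm{er}_{k,n}(d)\le\varepsilon$, then*

$$\mathrm{er}_{l,N}(\rho)\le C\varepsilon$$

*for every odd $l$ and every*

$$N\ge\frac{l\,n^{(k+1)/2+\gamma}}{\varepsilon}\log_2\frac4\varepsilon. \tag{6}$$

*Proof.* Let $r(x)$ be as in Lemma 3, so that $\mathbf E\,r(x)\le\varepsilon$. Put $s_0:=\lceil\log_2(1/\varepsilon)\rceil$, and divide $X$ into the layers

$$Z_s:=\{x:2^{-s-1}<r(x)\le2^{-s}\}\quad(0\le s<s_0),\qquad Z_{s_0}:=\{x:r(x)\le2^{-s_0}\}.$$

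There are at most $\log_2(4/\varepsilon)$ layers. On $Z_s$ we have $2^{-s}\le2r(x)+\varepsilon$.

Apply Lemma 3 and Theorem 4 to $Z_s$, with $\theta=3^j2^{-s}$. A maximal subset of $Z_s$ with pairwise distances greater than $A\theta$ has at most $4n^{j+\gamma}$ points. Assigning each point of $Z_s$ to a nearest one divides the layer into at most $4n^{j+\gamma}$ cells of $\rho$-diameter at most $2A\theta$.

Suppose the test point $x$ lies in $Z_s$ and its cell contains at least $l$ training points. Each of its $l$ nearest neighbours under $\rho$ then disagrees with $f(x)$ with probability at most $2A\theta$. By Markov's inequality, the majority is wrong with probability at most

$$4A\theta\le4A3^j\big(2r(x)+\varepsilon\big).$$

This case contributes at most $12A3^j\varepsilon$ to the error. By Lemma 1 and (6), the other case has probability at most $4\varepsilon$. $\square$

**Remark.** The proof assumes of the competing rule only that its $j$ nearest neighbours decide the prediction when they are unanimous. So Theorem 5 also covers weighted votes among $k$ neighbours, provided the weights are positive and do not increase with rank.

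## 4 THE LOWER BOUND

The next theorem shows that the exponent in (6) is the right one. The environment is fixed before the measure $g$ is chosen, so $g$ may be any measure derived from it. The error level $\varepsilon$ stays fixed as $n$ grows.

**Theorem 6.** *Let $k\ge3$ be odd, and let $0<\gamma<1$, $C\ge1$ and an integer $L\ge1$ be given. There is an $\varepsilon\in(0,1)$ such that, for infinitely many $n$, some environment on a finite space $X$ has the following property. For every distance measure $g$ on $X$ there are an input distribution $P$ and a metric $d$ with*

$$\mathrm{er}_{k,n}(d)\le\varepsilon,\qquad\mathrm{er}_{l,N}(g)>C\varepsilon$$

*for all $N\le n^{(k+1)/2-\gamma}$ and all odd $l\le\min(L,N)$. If $g=\rho$, the second inequality holds for all these $N$ and all odd $l\le N$.*

*Proof.* Choose an integer $a\ge2$ with $a\gamma>1$, and put $b:=aj-1$. Then $b>a$. Choose a prime $q$ with $q\ge2L$ and $q>8C(2^{k+j}+2)$. Put

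$$\beta:=q^{-aj},\qquad\varepsilon:=(2^{k+j}+2)\beta,$$

so that

$$q^{-b}/8=q\beta/8>C\varepsilon. \tag{7}$$

**The environment.** Let $m$ be large. Write $X_c$ for the set of linear subspaces of $\mathbb F_q^m$ of codimension $c$. Then $q^{c(m-c)}\le|X_c|\le q^{cm}$. The input space is $X:=X_a\cup X_b$. The classifiers are

$$f_u(x):=\mathbf 1\{u\in x\},$$

with $u$ uniform on $\mathbb F_q^m$.

For $x\in X_b$, let $U(x)$ be the set of members of $X_a$ that contain $x$. Its size $R\ge2$ depends only on $q,a,b$. We need two facts.

1. If $u\notin x$, the fraction of $U(x)$ containing $u$ is $(q^{b-a}-1)/(q^b-1)\le q^{-a}$. This follows by symmetry in the quotient $\mathbb F_q^m/x$.
2. Any $y\in X$ outside $\{x\}\cup U(x)$ contains at most a fraction $1/q$ of the vectors of $x$, since $x\cap y$ is a proper subspace of $x$.

**The input distribution.** Given $g$, choose for each $x\in X_b$ a point $z(x)\in U(x)$ minimizing $g(x,\cdot)$ over $U(x)$. Call each member of $X_a$ *heavy* with probability $1/R$, independently, and *light* otherwise. Let $T$ be the set of $x\in X_b$ for which $z(x)$ is heavy and all other members of $U(x)$ are light.

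Each $x$ lies in $T$ with probability $R^{-1}(1-1/R)^{R-1}\ge1/(3R)$. So we can fix an outcome with

$$|T|\ge q^{b(m-b)}/(3R).$$

Let $P$ give mass $\beta/|X_a|$ to each heavy point and mass $\beta/(8LR|X_a|)$ to each light point. Spread the remaining mass, which is at least $1-\beta$, uniformly over $T$.

**The error of $d$.** Put $d(x,h)=d(h,x)=1$ if $x\in T$ and $h$ is a light member of $U(x)$. Put all other pairs of distinct points at distance $2$. This defines a metric.

Take $n:=\kappa|X_a|$, with $\kappa$ an integer. For $x\in T$, the number of training points that are light members of $U(x)$ is binomial with mean at least $\kappa\beta/(8LR)$. Choose $\kappa$, independently of $m$ and $g$, so that this number is less than $k$ with probability at most $\beta$.

Suppose there are at least $k$ such points. The $k$ nearest neighbours of $x$ then consist of copies of $x$, which vote correctly, and some of the first $k$ such points. Those $k$ points are independent and uniform on the $R-1$ light members of $U(x)$. If $u\in x$, they all vote correctly. If $u\notin x$, each votes wrongly with probability at most $2q^{-a}$, by fact 1. At least $j$ of them are therefore wrong with probability at most

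$$\binom kj(2q^{-a})^j\le2^{k+j}\beta.$$

Adding $\beta$ for test points outside $T$, we obtain $\mathrm{er}_{k,n}(d)\le\varepsilon$.

**The error of $g$.** We have $n^{j-\gamma}\le\kappa^jq^{am(j-\gamma)}$ and $a(j-\gamma)<b$. So for all large $m$, uniformly in $g$, every $N\le n^{j-\gamma}$ satisfies $N\le|T|/8$.

Fix a test point $x\in T$. It occurs in the training set with probability at most $1/8$. A training point that lies in $U(x)$ is light with probability at most $1/(8L)$. So, with probability at least $3/4$, both of the following hold:

- $x$ is absent from the training set;
- the first $L$ training points in $U(x)$, or all of them if there are fewer, equal $z(x)$.

On this event, each light member of $U(x)$ in the training set is ranked behind $L$ copies of $z(x)$. Thus each of the $l\le L$ nearest neighbours either equals $z(x)$ or is covered by fact 2.

If the copies of $z(x)$ form a majority, the prediction is $1$ for every $u\in z(x)$. The error at $x$ is then at least $q^{-a}-q^{-b}\ge q^{-b}$. Otherwise, the prediction for $u\in x$ can be $1$ only if $u$ lies in one of the other neighbours. These cover at most a fraction $L/q\le1/2$ of $x$, so the error at $x$ is at least $q^{-b}/2$. Consequently

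$$\mathrm{er}_{l,N}(g)\ge(1-\beta)\cdot\frac34\cdot\frac{q^{-b}}2\ge\frac{q^{-b}}8, \tag{8}$$

which exceeds $C\varepsilon$ by (7).

**The case $g=\rho$.** Fix $x\in T$. For $y\in X_b$ and $h\in X_a$,

$$\rho(x,y)\le2q^{-b}<q^{-a}-q^{-b}\le\rho(x,h).$$

So the CDM ranks the members of $X_a$ last. For every $l$, their share of the $l$ nearest neighbours is at most their share of the training set. By Markov's inequality, that share exceeds $1/8$ with probability at most $8\beta\le1/8$.

With probability at least $3/4$, the share is at most $1/8$ and $x$ is absent from the training set. By fact 2, the fraction of votes for $1$, averaged over $u\in x$, is then at most $1/8+1/q\le1/4$. So the majority is wrong for at least half of the $u\in x$, and (8) follows again. $\square$

**Remark.** The same proofs give the exact exponent for some weaker targets. Let $i$ be an integer with $2\le i\le j$. By Lemma 3 and Jensen's inequality, $\int\eta_x^i\,dQ\le3^ir(x)^{i/j}$, and $r(x)^{i/j}$ has mean at most $\varepsilon^{i/j}$. The proof of Theorem 5 then shows that $n^{i+\gamma}$ examples, up to a factor depending on $\varepsilon$, give the CDM error $O_{k,\gamma}(\varepsilon^{i/j})$. Taking $b=ai-1$ above shows that $n^{i-\gamma}$ examples do not suffice.

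## 5 MANY NEIGHBOURS IN FEATURE SPACE

In Theorem 6, $k$ is fixed and both errors are small. We now let $k$ grow and obtain a gap at constant error, with no limit on the number of neighbours used by $g$.

Let $X:=\{0,1\}^{D+1}$. Let $\Phi(x)$ consist of the first $D$ coordinates of $x$, and let $Q$ be uniform on these $D$ coordinate functions. The environment has a common feature set in the sense of [2], and its CDM is $\|\Phi(x)-\Phi(x')\|^2/D$.

**Theorem 7.** *There are absolute constants $c,B_0>0$ with the following property. Let $D=sB$, where $s\ge1$ is an integer and $B\ge B_0$ is odd. For every distance measure $g$ on $X$ there are an input distribution $P$ and a metric $d$ such that*

$$\mathrm{er}_{k,n}(d)\le2e^{-k/(8B)}\quad\text{for all odd }k\text{ and all }n\ge3200\,k2^s,$$

*whereas*

$$\mathrm{er}_{l,N}(g)\ge c\quad\text{for all }N\le e^{cD}\text{ and all odd }l\le N.$$

*Proof.* When set notation is applied to a point, it refers to the positions of its ones among the first $D$ coordinates. Let $H$ be the set of points with last coordinate $1$, and let $\mu$ be uniform on $H$. Put

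$$w:=\lfloor D/100\rfloor,\qquad\lambda:=e^{-w/1000}.$$

We take $B_0$ large throughout.

**The input distribution.** A random $w$-subset of $\{1,\dots,D\}$ meets a fixed $w$-subset in more than $w/20$ places with probability at most $e^{-w/400}$. This is Hoeffding's inequality for sampling without replacement [5]. Greedy selection therefore gives a set $T_0$ of at least $e^{w/400}$ points, each with last coordinate $0$ and exactly $w$ ones, whose pairwise intersections have size at most $w/20$.

Say that $z\in H$ *suits* $x\in T_0$ if

$$\mu\{h:g(x,h)<g(x,z)\}\le\lambda\qquad\text{and}\qquad|x\setminus z|\ge w/3.$$

For $z$ drawn from $\mu$, the first condition holds with probability at least $\lambda$. The second fails with probability at most $e^{-w/18}\le\lambda/2$. So some $z$ suits every member of a set $T\subseteq T_0$ with

$$|T|\ge\lambda|T_0|/2\ge1/\lambda.$$

Let $P$ be the mixture that draws uniformly from $T$ with probability $1/2$, returns $z$ with probability $99/200$, and draws from $\mu$ with probability $1/200$. We speak of $T$-draws, $z$-draws and $\mu$-draws accordingly.

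**The error of $g$.** Let $N\le1/(8\lambda)$, and fix a test point $x\in T$. Each of the following events has probability at most $1/8$:

- $x$ occurs in the training set;
- some $\mu$-draw is strictly closer to $x$ than $z$ is;
- more than $l/10$ of the $\mu$-draws have fewer than $l$ $z$-draws before them in index order.

For the third event, the expected number of such $\mu$-draws is at most $l/99$, and Markov's inequality applies.

If none of these events occurs, at most $l/10$ of the $l$ nearest neighbours are $\mu$-draws. On the coordinates in $x\setminus z$, every $z$-draw votes $0$. Every $T$-draw votes $1$ on at most a fraction $(w/20)/(w/3)=3/20$ of these coordinates. The average fraction of votes for $1$ on $x\setminus z$ is thus at most $3/20+1/10=1/4$. So the majority is wrong on at least $w/6$ coordinates, and

$$\mathrm{er}_{l,N}(g)\ge\frac12\cdot\frac58\cdot\frac w{6D}.$$

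For a small enough absolute constant $c$, this is at least $c$, and also $e^{cD}\le1/(8\lambda)$.

**The error of $d$.** Divide the first $D$ coordinates into $s$ blocks of length $B$. Two points *match* if they agree on a majority of the coordinates of every block. Let $H':=H\setminus\{z\}$. Distinct matching points are at distance $1$ if both lie in $H'$, and at distance $3/2$ if exactly one does. All other pairs of distinct points are at distance $2$. This defines a metric $d$.

Fix any test point $y$, and let $M(y)$ be the set of members of $H'$ that match $y$. Apart from $y$ itself, these are the points nearest to $y$, and they are all at the same distance from it.

Exactly $2^{D-s}$ members of $H$ match $y$. A uniformly chosen one agrees with $y$ in any given one of the first $D$ coordinates with probability

$$\frac12+2^{-B}\binom{B-1}{(B-1)/2}\ge\frac12+\frac1{3\sqrt B}.$$

Removing $z$ changes this probability by at most $2^{s-D}\le2^{1-B}$. So for a uniform member of $M(y)$ it is at least $1/2+1/(4\sqrt B)$.

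The distribution $P$ is uniform on $M(y)$, and $P(M(y))\ge2^{-s}/400$. The expected number of training points in $M(y)$ is therefore at least $8k$. By the Chernoff bound, there are fewer than $k$ with probability at most $e^{-k}$.

If there are at least $k$, every wrong vote comes from one of the first $k$ of them. By Hoeffding's inequality, a majority of those $k$ points is wrong with probability at most $e^{-k/(8B)}$. Adding the two probabilities proves the bound. $\square$

**Remarks.** Take $s=1$. The metric $d$ reaches error $\varepsilon$ from $O(D\log(2/\varepsilon))$ examples, while $g$ needs $2^{\Omega(D)}$ examples to get below $c$. In particular this applies to squared Euclidean distance in feature space.

Theorem 7 also shows that Lemma 2 has the right order in the exponent when $k$ is large. Fix $\varepsilon<c/3$. For large odd $k$ and $n\ge6400k$, let $B$ be the largest odd integer not exceeding $k/(8\log(2/\varepsilon))$, and let $s=\lfloor\log_2(n/(3200k))\rfloor$. Then $\mathrm{er}_{k,n}(d)\le\varepsilon$, and $g$ needs $(n/k)^{\Omega_\varepsilon(k)}$ examples to reach error $3\varepsilon$. By Lemma 2, the CDM always reaches that error from $(en/k)^k/\varepsilon$ examples.

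## 6 CONCLUSION

For noise-free binary classification and fixed odd $k\ge3$, matching the best $k$-NN rule to within a constant factor costs the CDM a power $(k+1)/2$ of the sample size in the worst case. The upper and lower exponents differ by an arbitrarily small amount, and the constant factor depends on that amount. With a bounded number of neighbours, no measure derived from the environment alone has a better exponent. When $k$ may grow, every such measure can be exponentially worse than one adapted to the input distribution. The existence of a single optimal measure, proved in [2] for one neighbour, therefore fails for every odd $k\ge3$.

We have not determined whether the $\gamma$ in Theorem 5 can be removed. Nor do we know whether the bound on the number of neighbours in Theorem 6 is needed for measures other than the CDM.
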